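# ON THE NUMBER OF NEURONS WHICH A MAJORITY NETWORK NEEDS IN ORDER TO LEARN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A single threshold element, corrected whenever it answers wrongly, learns any linearly separable classification, and Novikoff's argument [14] bounds the number of its errors. Horibe [10] carried this result over to a network of $N$ threshold elements followed by a majority vote. His algorithm, however, must be told for each stimulus which neurons of one fixed solution answer it correctly. This advice splits the task into $N$ perceptron problems, and leaves open what the network can do when it is told only the class of the stimulus.

In this paper we determine how many neurons are needed to make up for the advice. Let the stimuli be binary vectors of length $n$, and let a solution exist with $N$ neurons, where $N$ lies between two fixed positive powers of $n$. We show that **learning with polynomially many errors is possible with $8N^2n$ neurons and impossible with $N^2n^{1-\varepsilon}$ neurons**, for every fixed $\varepsilon>0$. The impossibility holds whatever time and memory the algorithm uses, and rests on no unproved hypothesis. It holds even for solutions with weights $0,\pm1$, on which Horibe's algorithm makes $O(Nn^3)$ errors with only $N$ neurons.

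The closest earlier result is that of Maass and Turán [13]: an intersection of two half-planes on an $m\times m$ grid requires $\Omega(m)$ errors if the learner must keep to the same form. Hardness theorems such as that of Blum and Rivest [2] concern computing time instead. The general obstacle to learning with restricted hypotheses was found by Angluin [1]; see Hanneke, Livni and Moran [8] for its history and a characterization. Our upper bound follows by known methods [5], [8], [12].

The new work is the lower bound. It requires a classification whose small parts are solvable with $N$ neurons while the whole needs nearly $N^2n$. The correlation method of [7] gives only order $N$ here. The quadratic lower bounds for voting in [6] concern specially constructed families of voters, and the restriction method of Kane and Williams [11] gives about $n^{3/2}$ neurons. We proceed instead by turning a network into a polynomial with few terms.

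## 2. Formulation and preliminaries.

Put $Q^n=\{0,1\}^n$. A *classification* is a pair $(F^+,F^-)$ of disjoint subsets of $Q^n$, and the elements of $F=F^+\cup F^-$ are its *stimuli*. A *neuron* votes $+1$ on $f$ if $w\cdot f>\theta$, and $-1$ otherwise. It is *plain* if its weights are $0,\pm1$, and $\theta$ is half an odd integer with $|\theta|\le n$.

A *state* is a list of an odd number of neurons, and its answer is the sign of the sum of their votes. It is *consistent* with a classification if it answers every stimulus correctly. (In [10] a tie $w\cdot f=\theta$ counts as a wrong vote. Our results hold under that convention too.)

A *learning algorithm with $K$ neurons* holds at each time a state of $K$ neurons. It answers the current stimulus, is told its class, and chooses the next state from all it has seen. It is *error-correcting* if its state depends only on its own random choices and on the list of the stimuli it has answered wrongly, with their classes.

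Let $T(n,N,K)$ be the least number of errors which a deterministic algorithm with $K$ neurons can guarantee, for all sequences of stimuli from all classifications having a consistent state of $N$ neurons.

For comparison, suppose that the advice of [10] is taken from a consistent state of $N$ plain neurons. Inequalities (3) and (5) of that paper show that each neuron is corrected at most $4n(n+1)^2$ times. Hence there are at most $4Nn(n+1)^2$ errors.

We need two facts on polynomials, both independent of the number of variables. The first is a consequence of Helson's inequality [9]. If $R$ has degree at most $d$, then

$$\|R\|_2\le 2^{d/2}\|R\|_1, \tag{1}$$

where the norms refer to the uniform probability measure on the torus $|z_i|=1$. The second is elementary.

LEMMA 1. *For each $d$ there are a constant $C$ and an even integer $G$ with the following property. Let $B$ be a box each of whose sides is $[0,1]$ or $[\frac12,1]$. Let $R$ have degree at most $d$, and let $|R|\le\tau$ at the points of $B$ whose coordinates are multiples of $1/G$. Then*

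$$|R(z)|+\sum_i|\partial_iR(z)|\le C\tau$$

*for all complex $z$ with $\max|z_i|\le1$.*

*Proof.* Let $c$ be the centre of $B$ and put $\tau'=\max_B|R|$. For $\max|z_i|\le2$ write $z=c+v+\sqrt{-1}\,v'$ with $v,v'$ real. The polynomial $R(c+\alpha v+\beta v')$ is bounded by $\tau'$ for real $|\alpha|,|\beta|\le1/24$. All norms on the polynomials of degree at most $d$ in two variables are equivalent, so $|R(z)|\le C_1\tau'$ with $C_1=C_1(d)$.

Now let $\max|z_i|\le1$. Cauchy's estimate for $\lambda\mapsto R(z+\lambda e)$, with suitable $|e_i|=1$, gives $\sum|\partial_iR(z)|\le C_1\tau'$. Hence $\tau'\le\tau+C_1\tau'/G$, and $G\ge2C_1$ gives $\tau'\le2\tau$. q.e.d.

## 3. Local consistency.

Fix $0<\varepsilon<1$ and a positive integer $a$. From here through Theorem 3, $n$ is sufficiently large in terms of $a$ and $\varepsilon$, and $N$ is odd with

$$n^\varepsilon\le N\le n^a .$$

The letter $C$ and the symbol $O$ involve constants depending only on $a$ and $\varepsilon$. Define the constants

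$$p=\lceil10(a+1)/\varepsilon\rceil,\qquad q=2a+p,\qquad r=\lceil40q(3a+3)/\varepsilon\rceil,$$

and take $G$ from Lemma 1 for $d=2ar$. Put

$$\eta=n^{-\varepsilon/10},\quad D=\lfloor\eta n\rfloor,\quad b=\Big\lfloor\frac{\varepsilon\log_2n}{40q}\Big\rfloor,\quad k=\lceil(2r+3a+3)\log_2n\rceil .$$

Let $M=2^L$ be the power of two with $\eta N/2<M\le\eta N$. Note that $M\to\infty$.

A stimulus will be read in two stages, first as a word of binary letters and then as a list of numbers.

**Letters.** Let $m$ be the number of letters, which is determined below. Cut the first $2bmk$ bits of $f$ into strings $f^1,\dots,f^k$ of length $2bm$. The remaining bits are always $0$. Put $z=f^1+\dots+f^k \pmod 2$, and cut $z$ into $m$ groups of $2b$ bits. The $i$-th letter is

$$\xi_i=z_{i,1}z_{i,2}+\dots+z_{i,2b-1}z_{i,2b}\pmod 2,\qquad \xi_i\in\{0,1\}.$$

For a set $U$ of positions write $\chi_U(z)=(-1)^{\sum_{j\in U}z_j}$. Multiplying the expansions of the $b$ factors of $(-1)^{\xi_i}$, we have

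$$1-2\xi_i=2^{-b}\sum_U\pm\chi_U(z), \tag{2}$$

where $U$ runs over all $4^b$ subsets of the $i$-th group.

**Numbers.** The word $\xi$ represents a triple $(x,y,\zeta)$. Here $x=(x^1,\dots,x^r)$ and $y=(y^0,\dots,y^r)$ consist of blocks of $D$ entries each. Every entry is the arithmetic mean of $G$ letters of its own.

The number $\zeta$ uses further rows of letters, numbered $0,\dots,L$. Row $L$ has $3r+3$ letters and every other row has $r+1$. If row $l$ contains $n_l$ ones, then

$$\zeta=\frac1M\sum_{l=0}^L2^ln_l-(r+2). \tag{3}$$

Thus $m=O(D)$, and $k\le2bm$ and $2bmk\le n$ for large $n$. A triple is *admissible* if the entries of $x,y$ are multiples of $1/G$ in $[0,1]$ and $\zeta$ is a multiple of $1/M$ in $[-1,2r+1]$.

**Classes.** Since $\binom D{2a}\ge M$, we can fix $M$ distinct square-free monomials of degree $2a$ in $D$ variables. Let $H$ be their arithmetic mean, and put

$$\Phi_l(x)=H(x^1)+\dots+H(x^l)\quad(0\le l\le r),\qquad\Phi=\Phi_r .$$

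Say that $y$ has *type* $t$ if all entries of $y^t$ are at least $\frac12$, and every other block has at most $\eta D$ nonzero entries. There is at most one such $t$. If the triple of $f$ is admissible and $y$ has type $t$, we put

$$f\in F^+\ \text{ if }\ \zeta>t+\Phi(x),\qquad f\in F^-\ \text{ if }\ \zeta<t+\Phi(x). \tag{4}$$

No other $f$ is a stimulus.

THEOREM 1. *There is a finite family of states $V_I$, each of $N$ plain neurons, such that each stimulus of* (4) *is answered wrongly by a fraction at most $rn^{-a-1}$ of the family.*

*Proof.* For $I=(i_1,\dots,i_p)\in\{1,\dots,D\}^p$ put

$$W_I=\sum_{t=0}^r\big(\zeta-t-\Phi(x)\big)\,y^t_{i_1}\cdots y^t_{i_p}.$$

Consider a stimulus of type $t$. The term with index $t$ is nonzero and has the correct sign. Each other term is nonzero for a fraction at most $\eta^p\le n^{-a-1}$ of all $I$. It therefore suffices to find a state whose answer is the sign of $W_I$ whenever $W_I\ne0$.

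As a polynomial in the letters, $MG^qW_I$ has degree at most $q$, and has integer coefficients of total modulus $O(M)$. By (2), both $2^{b+1}\xi_i$ and the constant $2^{b+1}$ are sums of at most $2\cdot4^b$ terms $\pm\chi_U$. Hence $2^{(b+1)q}MG^qW_I$ is a sum of $O(M4^{bq})$ such terms. Each is, up to sign, the parity of at most $2bkq=O(\log^2n)$ bits of $f$.

If $s$ is the sum of $\ell$ bits, then

$$(-1)^s=c+\sum_{i=1}^{\ell}(-1)^i\operatorname{sgn}\big(s-i+\tfrac12\big),$$

where $c=1$ for even $\ell$ and $c=0$ for odd $\ell$. So a positive multiple of $W_I$ is the sum of the votes of $O(M4^{bq}\log^2n)$ plain neurons. This number is $o(N)$, since $4^{bq}\le n^{\varepsilon/20}$.

Take each of these neurons twice, add one constant neuron, and fill up to $N$ with pairs of opposite constant neurons. This is the state $V_I$. q.e.d.

## 4. Reduction to polynomials.

Call a *unit* any function $h(f)=\varphi(w\cdot f)$, where $w$ is an arbitrary real vector and $\varphi$ is nondecreasing with values in $[-1,1]$. Every neuron is a unit. Let $\bar h(\xi)$ be the mean of $h$ over all $f$ which are read as the word $\xi$.

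The use of an inner function such as (2) to suppress high degrees comes from communication complexity [15], [16]. Step (iv) below uses the idea of Chang's lemma [4]. What matters for us is that the number of terms is small, as well as the degree.

LEMMA 2. *For every unit $h$ there is a polynomial of degree at most $r$, involving only $O(\log^2n)$ letters, which differs from $\bar h$ by $O(n^{-3a-2})$ at every word.*

*Proof.* Let $f^1,\dots,f^k$ be independent and uniform, and let $w^1,\dots,w^k$ be the corresponding parts of $w$. The Fourier expansion of $E[h\mid z]$ gives

$$\bar h(\xi)=\sum_Uc_U\,E[\chi_U(z)\mid\xi],\qquad c_U=E\Big[h(f)\prod_{l=1}^k\chi_U(f^l)\Big]. \tag{5}$$

(i) *We have $\sum|c_U|\le2n+1$.* On $Q^n$ a unit is a convex combination of neurons. So it suffices to prove the bound $n$ for the indicator of

$$w^1\cdot f^1>\theta-\sum_{l\ge2}w^l\cdot f^l .$$

Replace the two sides by their ranks in the common list of their possible values, written with $n$ binary digits. Split the event according to the first digit at which the ranks differ.

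Each of the $n$ parts is a union of product sets $X_v\times X'_v$, indexed by the common prefix $v$. The $X_v$ are pairwise disjoint, and so are the $X'_v$. By the inequalities of Cauchy and Bessel, one product set contributes at most $(\Pr X_v\cdot\Pr X'_v)^{1/2}$ to $\sum|c_U|$. These quantities sum over $v$ to at most $1$.

(ii) *Sets meeting more than $r$ groups may be dropped.* Given $\xi$, the groups of $z$ are independent. So $E[\chi_U\mid\xi]$ is a product of affine functions of single letters, one for each group which $U$ meets. By (2), each factor has modulus at most $2^{-b}/(1-2^{-b})\le2^{1-b}$. The sets in question therefore contribute to (5) at most

$$(2n+1)2^{(1-b)r}=O(n^{-3a-2}).$$

Call the remaining sets *short*. There are at most $(m4^b)^r\le n^{2r}$ of them.

(iii) *Most short sets may be dropped.* For each $l$, order the strings $f^l$ by the value of $w^l\cdot f^l$, breaking ties arbitrarily. Cut this order into $2^k$ consecutive classes of equal size, and let $J_l$ be the number of the class of $f^l$.

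The vector $J=(J_1,\dots,J_k)$ divides the space into cells of equal probability. Along a diagonal $J,\ J+(1,\dots,1),\dots$ the oscillations of $h$ on the cells add up to at most $2$, because $\varphi$ is monotone. There are at most $k2^{k(k-1)}$ diagonals, so $E\,|h-E[h\mid J]|\le2k2^{-k}$. It follows that

$$|c_U|\le2k2^{-k}+\prod_{l=1}^k\beta_l(U),\qquad\beta_l(U)=E\,\big|E[\chi_U(f^l)\mid J_l]\big| .$$

The short sets with $\beta_l(U)<\frac12$ for all $l$ thus contribute at most

$$n^{2r}(2k+1)2^{-k}=O(n^{-3a-2}).$$

(iv) *The other short sets meet few groups in all.* Fix $l$, and let $U_1,\dots,U_d$ be a maximal family of short sets with $\beta_l\ge\frac12$ which is linearly independent modulo $2$. The $\chi_{U_j}(f^l)$ are independent uniform signs. With suitable signs $e_j(J_l)$ we have

$$\frac d2\le E\sum_je_j(J_l)\chi_{U_j}(f^l)\le E\max_{1\le v\le2^k}\sum_je_j(v)\chi_{U_j}(f^l)\le\sqrt{2dk\ln2}.$$

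The last step is the usual bound for a maximum of sums of independent signs. Hence $d<6k$.

By maximality, every short set with $\beta_l\ge\frac12$ lies in $U_1\cup\dots\cup U_d$. Taking all $l$ together, the sets which have not been dropped meet at most $6rk^2$ groups. Their terms in (5) form the required polynomial. q.e.d.

LEMMA 3. *Let $P^*$ be a polynomial of degree at most $r$ in the letters, with $\mu$ monomials. There is a polynomial $P(x,y,\zeta)$ of degree at most $r$, with at most $2^r\mu$ monomials, whose value at each admissible triple is an average of values of $P^*$ at words representing that triple.*

*Proof.* We may suppose $P^*$ multilinear. We write the numbers of the triple at random, independently of one another.

For an entry $v$ of $x$ or $y$, place $Gv$ ones uniformly among its $G$ letters. A product of $d$ of these letters has mean $\binom{Gv}d/\binom Gd$, which is a polynomial of degree $d$ in $v$.

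For $\zeta$, choose the rows $l=0,\dots,L-1$ in turn. Row $l$ is uniform subject to the condition that $2^{l+1}$ divide $M\zeta-\sum_{j\le l}2^jn_j$. Given the earlier rows, this prescribes only the parity of $n_l$. Since a row has $r+1$ letters, any $r$ letters from these lower rows are independent and uniform, whatever $\zeta$ may be.

Equation (3) now determines an integer $n_L$. It lies in $[0,3r+3]$, because $0\le M^{-1}\sum_{l<L}2^ln_l<r+1$. Place $n_L$ ones uniformly in row $L$.

The number $n_L$ is an affine function of $\zeta$ and the lower letters. Given the lower rows, a product of $d\le r$ letters of $\zeta$ therefore has as its mean a polynomial of degree at most $d$ in $\zeta$ and the lower letters. Averaging over the lower rows leaves a polynomial of degree at most $d$ in $\zeta$.

Put $P=EP^*$. A monomial containing $d_1,d_2,\dots$ letters of the various numbers gives at most $\prod(d_i+1)\le2^r$ monomials of $P$. q.e.d.

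## 5. On the number of neurons.

The next lemma is the source of the square. A sum of many of the polynomials $W_I$ can be shortened in two ways. If we keep only a few whole summands, a wrong block of $y$ can switch too many of them on. If we keep scattered monomials, they no longer cancel near the boundary between the classes. Estimates (11) and (12) show that no polynomial avoids both difficulties.

LEMMA 4. *Let $P(x,y,\zeta)$ have degree at most $r$, and be positive at the triples of $F^+$ and negative at those of $F^-$. Then $P$ has at least $\eta^2M^2D/C$ monomials.*

*Proof.* Let $P$ have $\mu$ monomials and put $\Lambda=2r\mu/(\eta D)$. At most $\eta D/2$ entries of $y$ occur in more than $\Lambda$ monomials. Set these entries equal to $1$ once and for all, and call the others *free*. Each free entry occurs in at most $\Lambda$ monomials, and this remains true when constants are substituted for other variables.

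Call a block of $y$ *thin* if at most $\eta D/2$ of its free entries are nonzero. Let $\sigma$ be the maximum of $|P|$ over all real triples such that the entries of $x,y$ lie in $[0,1]$, $\zeta\in[-1,2r+1]$, and at most one block of $y$ is not thin. Then $\sigma>0$. Put $\tau=\sigma/M$. Real variables below range over these intervals unless otherwise stated.

*First step.* We show that

$$|P(x,y,t+\Phi(x))|\le C\tau\quad\text{if all blocks other than }y^t\text{ are thin}. \tag{6}$$

Suppose first that all entries are multiples of $1/G$ and that those of $y^t$ are at least $\frac12$. Then $y$ has type $t$. By (4), the polynomial $\zeta\mapsto P(x,y,\zeta)$ has a root within $1/M$ of $t+\Phi(x)$. It has degree at most $r$ and is bounded by $\sigma$ on $[-1,2r+1]$, so its derivative there is $O(\sigma)$. This gives (6) at such points.

The polynomial in (6) has degree at most $2ar$. Fix the sets of free positions allowed to be nonzero in the thin blocks, and apply Lemma 1. This gives (6) in general.

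If all blocks are thin, (6) holds for each $t=0,\dots,r$. Lagrange interpolation in $\zeta$ at these $r+1$ points gives

$$|P(x,y,\zeta)|\le C\tau\quad\text{if all blocks are thin}. \tag{7}$$

*Second step.* Fix $t$, and thin values of the blocks other than $y^t$, for which the maximum $\sigma$ is attained. From now on $y$ denotes only the free entries of $y^t$. We claim that for $l=0,\dots,r$

$$|P(x,y,t+\Phi_l(x))|\le C\tau\Big(1+\sqrt\Lambda+\frac{\Lambda}{\eta M}\Big). \tag{8}$$

Fix $l$ and the values of $x^1,\dots,x^l$. Put $u=(x^{l+1},\dots,x^r)$ and $\Psi(u)=\Phi(x)-\Phi_l(x)$, and write

$$\tilde P(u,y,s)=P(x,y,t+\Phi_l(x)+s)=\sum_{j=0}^rP_j(u,y)s^j,$$

$$R(u,y)=\tilde P(u,y,\Psi(u))=P_0+\sum_{j\ge1}P_j\Psi^j. \tag{9}$$

We have to bound $P_0$. The part of it which does not involve $y$ is $P_0(u,0)$, and this is $O(\tau)$ by (7). For the rest we bound the sum of the moduli of the coefficients.

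For a nonconstant monomial $Y$ in $y$, let $B_Y$ be the largest modulus of the coefficient of a monomial $u^\alpha s^jY$ in $\tilde P$. Let $u^\alpha Y$ occur in $P_0$. Every coefficient of $\Psi$ is $1/M$, and at most $2^r$ monomials divide $u^\alpha$. So the coefficient of $u^\alpha Y$ in $P_j\Psi^j$ has modulus at most $(2^r/M)^jB_Y$. Denoting coefficients by brackets, we obtain from (9)

$$|P_0[u^\alpha Y]|\le|R[u^\alpha Y]|+CB_Y/M. \tag{10}$$

We sum the two terms on the right separately. The symbol $\sum'$ will denote summation over the monomials $u^\alpha Y$ of $P_0$ with $Y\ne1$.

At most $\Lambda$ of these monomials contain a given $y_i$. By Cauchy's inequality, Parseval's identity and (1),

$${\sum}'|R[u^\alpha Y]|\le\sqrt\Lambda\sum_i\Big\|\frac{\partial R}{\partial y_i}\Big\|_2\le C\sqrt\Lambda\sum_i\Big\|\frac{\partial R}{\partial y_i}\Big\|_1\le C\sqrt\Lambda\,\tau. \tag{11}$$

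The last inequality follows from (6) and Lemma 1. (This mixed-norm argument goes back to Littlewood and to Bohnenblust and Hille [3].)

For the second term, run through the nonconstant $Y$ occurring in $P_0$ in decreasing order of $B_Y$. Select $Y$ if it shares no variable with those already selected. Every $Y$ then shares a variable with a selected $Y'$ satisfying $B_{Y'}\ge B_Y$. Hence

$${\sum}'B_Y\le r\Lambda\sum_{Y'\text{ selected}}B_{Y'} .$$

At most $D$ monomials are selected. Divide them into $O(1/\eta)$ batches, each of at most $\eta D/(2r)$ monomials.

Let $Y_1,\dots,Y_d$ be one batch, and set to zero the entries of $y$ which do not occur in it. At most $\eta D/2$ entries remain. By (7) and Lemma 1, $|\tilde P|\le C\tau$ on the torus in $u$, $s$ and the remaining entries.

Let $g_j(u,s)$ be the coefficient of $Y_j$ in $\tilde P$. Fix $(u,s)$ on the torus, and choose $|e_j|=1$ with $e_jg_j=|g_j|$. Since the $Y_j$ have disjoint sets of variables, the Riesz product

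$$\prod_j\big(1+\operatorname{Re}(\lambda e_j\overline{Y_j})\big),\qquad|\lambda|=1,$$

is a probability density on the torus in $y$. The integral of $\tilde P$ against it is therefore $O(\tau)$. As $\tilde P$ has no negative exponents, this integral is a polynomial in $\lambda$, and its linear coefficient is $\frac12\sum|g_j|$. Thus $\sum_j|g_j(u,s)|\le C\tau$.

Averaging over $(u,s)$ and using $B_{Y_j}\le\|g_j\|_1$, we get $\sum_jB_{Y_j}\le C\tau$ for each batch. Consequently

$${\sum}'B_Y\le C\Lambda\tau/\eta. \tag{12}$$

Now (10), (11) and (12) prove (8).

*Third step.* If all entries of $x$ lie in $[\frac12,1]$, the $r+1$ numbers $t+\Phi_l(x)$ lie in $[0,2r]$ and are at least $4^{-a}$ apart. By interpolation, the bound (8), with a larger constant, holds for $|P(x,y,\zeta)|$ at every $\zeta$. Lemma 1 extends it to all $x$ with entries in $[0,1]$. Taking the maximum, we find

$$\sigma\le\frac{C\sigma}{M}\Big(1+\sqrt\Lambda+\frac\Lambda{\eta M}\Big).$$

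Since $\sigma>0$ and $M\to\infty$, this forces $\Lambda\ge\eta M^2/C$. The lemma follows from $\mu=\eta D\Lambda/(2r)$. q.e.d.

THEOREM 2. *Let $K\le N^2n^{1-\varepsilon}$. No state of $K$ neurons is consistent with the classification* (4). *More generally, no sum $S=\sum_{j=1}^Kc_jh_j$ of units with $|c_j|\le n^a$ satisfies $S\ge1$ on $F^+$ and $S\le-1$ on $F^-$.*

*Proof.* The sum of the votes of a state is an odd integer, so the second assertion includes the first.

Suppose that $S$ exists. Membership in $F^+$ and $F^-$ depends only on the word $\xi$, so $\sum c_j\bar h_j$ satisfies the same inequalities. Replace each $\bar h_j$ by the polynomial of Lemma 2. Since $\sum|c_j|\le n^{3a+1}$, the total error is $O(1/n)$, and the signs are preserved.

Lemma 3 now gives a polynomial which satisfies the hypothesis of Lemma 4 and has at most $K(\log n)^C$ monomials. Therefore

$$K(\log n)^C\ge\eta^2M^2D/C\ge N^2n^{1-\varepsilon/2}/(8C),$$

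which is false for large $n$. q.e.d.

Theorem 2 also answers a question about voting. If some convex combination of neurons separates a classification with margin $\gamma$, then $O(n/\gamma^2)$ neurons separate it by simple majority [5]. By Theorem 1, the average of all the neurons of all the $V_I$ separates (4) with margin at least $1/(2N)$. So the bound $n/\gamma^2$ is best possible for threshold elements, up to a factor $n^{o(1)}$, whenever $1/\gamma$ is a fixed positive power of $n$.

## 6. Convergence theorems.

The passage from Theorems 1 and 2 to part (i) below is Angluin's argument [1].

THEOREM 3. *Fix $a$ and $\varepsilon$. Let $n$ be sufficiently large, $n^\varepsilon\le N\le n^a$ and $K\le N^2n^{1-\varepsilon}$. Consider any learning algorithm with $K$ neurons.*

(i) *If it is deterministic, there are a classification having a consistent state of $N$ plain neurons, and a sequence of $n^a$ of its stimuli, all of which the algorithm answers wrongly.*

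(ii) *If it is error-correcting, possibly randomized, there is such a classification on which it makes at least $n^a$ errors with probability at least $\frac12$, when stimuli are presented indefinitely, independently and uniformly at random.*

*Proof.* Put $T=n^a$, and let $F$ be the set of stimuli of (4). Let $F_I\subset F$ consist of those which $V_I$ answers correctly. The restriction of (4) to $F_I$ has the consistent state $V_I$. By Theorem 1, any $T$ stimuli of $F$ lie together in $F_I$ for a fraction at least $1-r/n\ge\frac12$ of all $I$. By Theorem 2, every state of the algorithm has a nonempty set of errors in $F$.

For (i), present at each of $T$ times a stimulus of $F$ which the current state answers wrongly. Then choose $F_I$ containing all of them.

For (ii), first fix the random choices of the algorithm. Consider an auxiliary run in which the $j$-th stimulus is drawn uniformly from the set $X_j\subset F$ of errors of the current state. A possible sequence $f_1,\dots,f_T$ has probability $\prod|X_j|^{-1}$ in this run.

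Suppose that the sequence lies in $F_I$. Under uniform presentation from $F_I$, it is the sequence of the first $T$ errors with probability

$$\prod|X_j\cap F_I|^{-1}\ge\prod|X_j|^{-1}.$$

So the probability of at least $T$ errors on $F_I$ is no less than the probability that the auxiliary sequence lies in $F_I$. The auxiliary run does not depend on $I$, so the latter probability has mean at least $\frac12$ over $I$. Average also over the random choices of the algorithm, and take the best $I$. q.e.d.

For the converse we combine the halving method [12] with sampling, as in [8]. Neurons are here identified with the functions they define on $Q^n$. For $n\ge2$ there are at most $2^{n^2}$ of these, by the classical count of regions in a hyperplane arrangement.

(B) *Keep the list of all states of $N$ neurons which answer correctly every stimulus on which an error has been made. Let $v(f)$ be the mean vote on $f$, taken over these states and their neurons. Adopt any state of $K$ neurons whose mean vote differs from $v(f)$ by less than $1/(2N)$ for every $f\in Q^n$. Change it only after an error.*

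THEOREM 4. *Let $n,N\ge3$ and $K\ge8N^2n$, with $N,K$ odd. Then* (B) *can always be carried out. It makes at most $2N^2n^2$ errors on any sequence of stimuli from any classification having a consistent state of $N$ neurons.*

*Proof.* The list always contains a consistent state, so it is never empty. Draw $K$ neurons independently from the distribution defining $v$. By Hoeffding's inequality, the required approximation fails somewhere with probability at most

$$2^{n+1}e^{-K/(8N^2)}\le2^{n+1}e^{-n}<1 .$$

So a suitable state exists.

Suppose that an error is made on $f\in F^+$, the other case being symmetric. Then $v(f)<1/(2N)$. If a fraction $\rho$ of the list answers $f$ wrongly, we also have $v(f)\ge(1-\rho)/N-\rho$. Hence $\rho>1/(2N+2)$, and this fraction is struck from the list.

The list initially has at most $2^{Nn^2}$ members. The number of errors is therefore at most $(2N+2)Nn^2\ln2\le2N^2n^2$. q.e.d.

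COROLLARY. *Fix $\alpha,\kappa>0$, and let $N$ and $K$ be odd integers nearest to $n^\alpha$ and $n^\kappa$. If $\kappa>2\alpha+1$, then $T(n,N,K)\le2N^2n^2$ for large $n$. If $\kappa<2\alpha+1$, then $T(n,N,K)$ eventually exceeds every fixed power of $n$.*

*Proof.* The first assertion is Theorem 4. For the second, apply Theorem 3 (i) with $\varepsilon<\min(1,\alpha,2\alpha+1-\kappa)$ and arbitrarily large $a$. q.e.d.

These results count errors only, and (B) is not claimed to run in polynomial time. They leave a factor $n^{o(1)}$ undetermined in the critical number of neurons, and do not decide how fast the number of errors grows below it.
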